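# The Sample Complexity of Learning Non-Markovian Abstractions in General Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Extreme state aggregation (ESA) shows that every history-based reinforcement learning problem has a small non-Markovian abstraction that supports near-optimal behavior. That abstraction is built from the optimal values, which the agent does not know. We determine how much experience an agent needs when the abstraction has to be learned. The agent receives $N$ candidate abstractions with $S$ states each. It lives a single life in an arbitrary environment with $A$ actions and effective horizon $H=1/(1-\gamma)$. It must come within $\varepsilon$ of the value guaranteed by any candidate whose approximation error is at most $\alpha\in[\varepsilon,H]$. We prove that the minimax number of steps is

$$\widetilde\Theta\left(\frac{NSAH^3}{\varepsilon^2}\cdot\min\Big\{S,\ NH,\ \frac{\alpha H}{\varepsilon}\Big\}\right).$$

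No Markov property, ergodicity, reset or model class is assumed. When some candidate is accurate, dropping the Markov property costs a factor $\min\{S,H\}$. When none need be accurate, the cost can be quadratic in the number of candidates. Combined with action binarization, the result makes ESA learnable with a polylogarithmic dependence on the number of actions.

## 1 Introduction

In general reinforcement learning (GRL), the response of the environment may depend on the entire history of interaction. No history occurs twice, so an agent can only learn by treating different histories alike. An abstraction does this by mapping histories to finitely many states. Feature reinforcement learning asks the agent to find a good abstraction itself [1].

Small Markovian abstractions often do not exist. Hutter [2] showed that they are not needed for planning. Every environment has a non-Markovian abstraction of bounded size whose surrogate Markov decision processes (MDPs) yield near-optimal policies. Majeed and Hutter reduced the dependence of this size on $A$ from exponential to polylogarithmic by binarizing the actions [3], and later sharpened the bounds [4]. These constructions all start from the optimal values. Hutter [2] outlines a search for such a map, and [3] lists learning it as future work.

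We settle the statistical cost of this learning problem, up to logarithmic factors. For a single MDP and small $\varepsilon$ the cost is $\widetilde\Theta(SAH^3/\varepsilon^2)$ [5, 6]. The two ends of our main result, Theorem 6.1, are as follows.

| Assumption on the candidates | Minimax number of steps |
|---|---|
| One has error at most $\varepsilon$ | $\widetilde\Theta\big(NSA\min\{S,H\}\,H^3/\varepsilon^2\big)$ |
| None | $\widetilde\Theta\big(NSA\min\{S,NH,H^2/\varepsilon\}\,H^3/\varepsilon^2\big)$ |

The state bounds of ESA exceed $H$. In that regime the horizon exponent in the first row is four.

Earlier work covers parts of the problem. Lattimore, Hutter and Sunehag [7] treat GRL with a class of complete environment models. Work on selecting a state representation requires a candidate that is Markovian or nearly so [8, 9]. Dong, Van Roy and Zhou [10, 11] analyze optimistic Q-learning with one given non-Markovian abstraction. Kim and Lee [12] construct a model-free universal agent with asymptotic guarantees.

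Our benchmark treats the unknown history behind a state as an adversary, as in robust aggregation [13]. For a single abstraction, this connects to episodic games with an unobserved opponent. There, regret of order $K^{2/3}$ in $K$ episodes [14, 15] has been improved to $\sqrt K$ [16, 17]. The corner $N=1$, $S\le H$ of our theorem is a discounted relative of those results. Our main contribution is the joint dependence on the number of candidates, the horizon and the approximation error. We know of no earlier matching bounds for it.

We borrow several tools:

- optimistic updates over slowly growing stages [18, 19];
- doubling an allowance in model selection [20];
- balanced points for max-norm contractions [21], which we obtain from an assignment market [22];
- an optimistic tilt of exponential weights [23];
- standard lower-bound arguments for bandits and MDPs [24, 25].

Sections 2 and 3 fix the notation and the problem. Section 4 gives three agents, one for each term of the minimum. Section 5 proves the lower bound. Section 6 combines the bounds and applies them to ESA, and Section 7 discusses what remains open.

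## 2 Notation

We write $H:=1/(1-\gamma)$ and $M:=NSA$. The agent is evaluated over $T\ge3$ steps, and sums over $t$ run from $1$ to $T$ unless stated otherwise. We put $\iota:=\ln(2MT^2)$ and $\Lambda:=\iota\ln T$. A prime marks the next history or state. The notation $O(\cdot)$ hides absolute constants. A tilde also hides powers of the logarithms of $N,S,A,H$ and $1/\varepsilon$.

We use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $e^\iota$ with probability at most $e^{-\iota}$. We also use $e^{z-z^2}\le1+z$ for $|z|\le\frac12$.

## 3 Problem Setup

### 3.1 General Reinforcement Learning

At history $h_t$ the agent takes one of $A$ actions, $a_t$. The environment returns an observation and a reward $r_t\in[0,1]$, both from finite sets. Their law is an arbitrary function of $(h_t,a_t)$. Appending the action, observation and reward gives $h_{t+1}$. Statements about all histories refer to those that have positive probability under some policy.

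The return is $G_t:=\sum_{j\ge t}\gamma^{j-t}r_j$. The optimal values are $V^*$ and $Q^*$, and $\pi^*$ is an optimal policy.

### 3.2 Abstractions and Guaranteed Values

An abstraction $\phi$ maps histories to at most $S$ states. A *dispersion* $B$ assigns to each pair $(s,a)$ a distribution on the histories with $\phi(h)=s$. Averaging the law of the reward and next state over $B$ gives a *surrogate MDP* [2]. We write $v^*_B$ for its optimal value.

**Definition 3.1 (Guaranteed value).** The guaranteed value $v_\phi$ is the solution of

$$v(s)=\max_a\ \inf_{h:\phi(h)=s}\mathbb E\big[r+\gamma v(\phi(h'))\mid h,a\big]$$

on the states that occur. Let $\pi_\phi(s)$ be a maximizing action, and write $v_\phi(h):=v_\phi(\phi(h))$. We call $\phi$ *$\alpha$-sufficient* if $v_\phi(h)\ge V^*(h)-\alpha$ for all $h$.

The right-hand side is a monotone $\gamma$-contraction, so the solution is unique and lies in $[0,H]$. Markovian abstractions are $0$-sufficient, and all abstractions are $H$-sufficient. The next proposition shows that $v_\phi$ is the value which every surrogate MDP promises.

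**Proposition 3.2 (Meaning of the guaranteed value).**

1. If $v(\phi(h))\le\mathbb E[r+\gamma v(\phi(h'))\mid h,\pi(\phi(h))]$ for some $\pi$ and all $h$, then $v\le v_\phi$.
2. The policy $\pi_\phi\circ\phi$ has value at least $v_\phi(h)$ at every history. In particular $v_\phi\le V^*$.
3. $v_\phi=\inf_Bv_B^*$.

*Proof.* The first claim follows by iterating the monotone contraction. The second follows by unrolling the defining inequality.

For the third, every surrogate Bellman operator dominates the operator of Definition 3.1, so $v_B^*\ge v_\phi$. Conversely, let $B$ put all its mass on histories within $\eta$ of each infimum. Its Bellman operator raises $v_\phi$ by at most $\eta$. Hence $v_B^*\le v_\phi+H\eta$. ∎

### 3.3 The Learning Problem

The agent knows a class $\Phi$ of at most $N$ abstractions and the numerical parameters, including $T$. It does not know the environment. Its regret against $\phi\in\Phi$ is

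$$\operatorname{Reg}_T(\phi):=\frac1T\sum_t\mathbb E\big[v_\phi(h_t)-G_t\big].$$

Values are compared along the agent's own life, because an arbitrary environment may contain irreversible traps. If $\phi$ is $\alpha$-sufficient, the *mean suboptimality* $\frac1T\sum_t\mathbb E[V^*(h_t)-G_t]$ is at most $\alpha+\operatorname{Reg}_T(\phi)$.

**Definition 3.3 (Sample complexity).** Let $0<\varepsilon\le\alpha\le H$. The sample complexity $T^*$ is the least number with the following property. For every $T\ge T^*$ and every class $\Phi$, some agent has $\operatorname{Reg}_T(\phi)\le\varepsilon$ in every environment and for every $\alpha$-sufficient $\phi\in\Phi$.

The choice $\alpha=H$ makes no assumption on the candidates.

## 4 Learning the Abstraction

### 4.1 Prices and Certificates

Let $\mathcal X$ be the set of triples $x=(\phi,s,a)$, padded so that $|\mathcal X|=M$. A triple *applies* at $h$ if $\phi(h)=s$. To *use* it is to take its action. For $Q:\mathcal X\to[0,H]$ we call $Q(x)$ the *price* of $x$. We write $Q[h]$ for the largest price that applies at $h$.

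A *certificate* is a function $q:\mathcal X\to[0,H]$ with

$$q(x)\le\mathbb E\big[r+\gamma q[h']\mid h,a\big]\qquad\text{whenever }x=(\phi,s,a)\text{ applies at }h.$$

Each $\phi$ has a certificate $q_\phi$. It equals $v_\phi(s)$ at $(\phi,s,\pi_\phi(s))$ and zero elsewhere, so $q_\phi[h]=v_\phi(h)$.

Since $\sum_tG_t\ge\sum_tH(1-\gamma^t)r_t$, we have

$$\sum_tG_t\ge H\sum_tr_t-H^2.\tag{1}$$

Two of our agents divide time with private independent coins $\zeta_t\in\{0,1\}$ of mean $\gamma$. An *episode* ends after step $t$ if $\zeta_t=0$ or $t=T$. The environment is not reset. Let $h^k$ be the first history of episode $k$ and $\rho^k$ its undiscounted total reward. The coin $\zeta_{t-1}$ is independent of $h_t$. Hence (1) gives, for any fixed nonnegative function $v$ of histories,

$$\sum_t\mathbb E[v(h_t)-G_t]\le H\,\mathbb E\sum_k\big(v(h^k)-\rho^k\big)+H^2.\tag{2}$$

This remains true if episodes are cut further.

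Without the Markov property we have no fixed transition law whose variance could be estimated. The following pathwise inequality takes its place.

**Lemma 4.1 (Energy).** Let $u_1,\dots,u_{n+1}\in[0,H]$ and $d_t\ge0$. Let $y_t=r_t+\bar u_t$, where $0\le\bar u_t\le\min\{H,u_{t+1}+d_t\}$, and put $\delta_t=u_t-y_t$. Then, summing over $t\le n$,

$$\sum\delta_t^2\le2\sum u_t\delta_t+3Hn+2H\sum d_t+u_{n+1}^2-u_1^2.$$

*Proof.* We have $\delta_t^2=2u_t\delta_t+y_t^2-u_t^2$ and $y_t^2\le u_{t+1}^2+2Hd_t+3H$. The squares telescope. ∎

The first two agents start all prices at $H$ and only lower them. At step $t$ they use a triple $x_t$ at price $u_t$, form a target $y_t\in[0,2H]$, and put $\delta_t:=u_t-y_t$. A *window* of $x$ is a run of consecutive uses of $x$.

**Window rule with rate $\lambda\le1/(8H)$.** Lower the price of $x_t$ to the largest $z\in[0,u_t]$ such that

$$\prod_{j\in W}\big(1+\lambda(z-y_j)\big)\le e^\iota\quad\text{for every window $W$ of $x_t$ ending at }t.\tag{3}$$

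The product increases with $z$, and $z=0$ is always feasible.

**Lemma 4.2 (Optimism).** Let $q$ be a certificate. Let $y_t^*$ denote either $r_t+\gamma q[h_{t+1}]$ or $r_t+\zeta_tq[h_{t+1}]$. With probability at least $1-1/(2T)$, the window rule does not lower any price below $q$ as long as the targets it uses satisfy $y_j\ge y_j^*$. The rate may depend on the past if it is constant on each tested window.

*Proof.* Fix $x$ and a starting time. The product of $1+\lambda(q(x)-y_j^*)$ over the subsequent uses of $x$ is a nonnegative supermartingale. Apply Ville's inequality and a union bound over the $MT$ choices. On the resulting event, $z=q(x)$ satisfies (3). ∎

Consider a run of $n\le T$ steps with a fixed rate that involves $M'$ prices. Let $z(x)$ be the last positive price at which $x$ is used in the run. The *decline* of the run is

$$D:=\sum_{t:u_t>0}\big(u_t-z(x_t)\big).$$

**Lemma 4.3 (Errors are paid for by decline).** Suppose the run satisfies $\sum\delta_t^2\le2\sum u_t\delta_t+3Hn+2M'H^2$. Then for every real $m\ge1$,

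$$\sum\delta_t\le12\lambda Hn+\frac{4D}{m}+\frac{8M'm\Lambda}{\lambda}.$$

*Proof.* Put $e_t:=(1+8\lambda u_t)(\delta_t-2\lambda\delta_t^2)$. The hypothesis gives

$$\sum e_t\ge\sum\delta_t+8\lambda\sum u_t\delta_t-4\lambda\sum\delta_t^2\ge\sum\delta_t-12\lambda Hn-M'H.\tag{4}$$

Steps with $u_t=0$ have $e_t\le0$. Fix $x$ and number its uses at positive prices by $1,\dots,k$, so that $u_1\ge\dots\ge u_k$.

Consider a window $[a,b]$ with $b<k$. Condition (3) holds at $z=u_{b+1}$. Taking logarithms gives

$$\sum_{i=a}^b(z-y_i)\le\lambda\sum_{i=a}^b(z-y_i)^2+\frac\iota\lambda.$$

Since $(z-y_i)^2\le2\delta_i^2+2H(u_i-z)$, we obtain

$$\sum_{i=a}^b(\delta_i-2\lambda\delta_i^2)\le2\sum_{i=a}^b(u_i-u_{b+1})+\frac\iota\lambda.$$

The right side is nondecreasing in $b$, so it bounds every prefix sum of the window. The weights $1+8\lambda u_i$ are nonincreasing and lie in $[1,2]$. Summation by parts therefore gives

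$$\sum_{i=a}^be_i\le4\sum_{i=a}^b(i-a+1)(u_i-u_{i+1})+\frac{2\iota}\lambda.$$

Split $[1,k-1]$ into windows, giving length $\lceil a/m\rceil$ to the one that starts at $a$ and truncating the last. There are at most $1+2m\ln T$ windows, and $i-a+1\le1+i/m$ in each. Also $\sum_{i<k}i(u_i-u_{i+1})=\sum_{i\le k}(u_i-u_k)$ and $e_k\le2H$. Hence

$$\sum_{i\le k}e_i\le6H+\frac4m\sum_{i\le k}(u_i-u_k)+\frac{6m\Lambda}\lambda.$$

Sum over $x$, insert the result into (4), and use $7H\le1/\lambda$. ∎

A wrong candidate can keep declining while it continues to outbid a good one. The next two agents prevent this in different ways.

### 4.2 Auditing the Candidates

An $\alpha$-sufficient candidate cannot have expected returns more than $\alpha$ above its guaranteed value. So a triple can be discarded once its past returns are *too high* for its present price.

Put $\tau:=\lceil H\ln T\rceil$, $R_t:=\sum_{j=0}^{\tau-1}\gamma^jr_{t+j}$ and $b:=\tau H^2\iota/\alpha$. Step $t$ of the **audit agent** is as follows.

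1. Use an applicable triple of largest price, so that $u_t=Q_t[h_t]$.
2. Apply the window rule with $y_t=r_t+\gamma Q_t[h_{t+1}]$ and $\lambda=\varepsilon/(96H^2)$.
3. Set $Q(x):=0$ for every $x$ with
$$\sum_{j\le t-\tau+1:\ x_j=x}\big(R_j-Q(x)-2\alpha\big)>b.$$

**Theorem 4.4 (Audit bound).** The audit agent has $\operatorname{Reg}_T(\phi)\le\varepsilon$ for every $\alpha$-sufficient $\phi\in\Phi$ once $T\ge\widetilde O(MH^4\alpha/\varepsilon^3)$.

*Proof. Optimism.* Put $\xi_j:=R_j-\mathbb E[R_j\mid h_j]$. For a fixed $x$, its uses in a fixed residue class modulo $\tau$ give martingale differences $\xi_j$ of range $H$. Hoeffding's lemma with parameter $8\alpha/H^2$ and Ville's inequality bound all partial sums of $\xi_j-\alpha$ by $H^2\iota/(8\alpha)$, except with probability $e^{-\iota}$. Take a union bound over triples and classes. With probability at least $1-1/(2T)$, every partial sum of $\xi_j-\alpha$ over the uses of any $x$ is at most $b$.

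Intersect this event with that of Lemma 4.2 for $q_\phi$. Let $x=(\phi,s,\pi_\phi(s))$ and suppose $Q(x)\ge v_\phi(s)$. At every use $j$ of $x$,

$$\mathbb E[R_j\mid h_j]\le V^*(h_j)\le Q(x)+\alpha,$$

so step 3 does not discard $x$. By induction, $Q_t\ge q_\phi$ for all $t$. We work on this event, where $u_t\ge v_\phi(h_t)$.

*Decline.* Put

$$U:=\sum_t(u_t-R_t),\qquad U_0:=\sum_tR_t\,\mathbf 1[V^*(h_t)\le\alpha].$$

Then $\mathbb EU_0\le\alpha T$. Each $x$ passed the audit at price $z(x)$ just before its last use at a positive price. At most $\tau$ of its positive-price uses were missing from that audit. Moreover, $u_t=0$ implies $V^*(h_t)\le\alpha$. Therefore

$$D\le U+U_0+2\alpha T+M(b+\tau H).\tag{5}$$

*Regret.* The drops $d_t:=Q_t[h_{t+1}]-u_{t+1}$ are nonnegative and sum to at most $MH$. Also $u_{T+1}\le u_1=H$. So Lemma 4.1 supplies the hypothesis of Lemma 4.3, and

$$(1-\gamma)\sum_tu_t-\sum_tr_t\le\sum_t\delta_t+MH.$$

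Combining this with (1) and $G_t-R_t\le H/T$ gives

$$U\le H\sum_t\delta_t+3MH^2\overset{(a)}\le\frac{\varepsilon T}8+\frac{\varepsilon}{16\alpha}D+O\Big(\frac{MH^4\alpha\Lambda}{\varepsilon^2}\Big),$$

where $(a)$ is Lemma 4.3 with $m=64H\alpha/\varepsilon$. Insert (5) and use $\varepsilon\le\alpha$:

$$\sum_t\big(v_\phi(h_t)-G_t\big)\le U\le\frac{16}{15}\Big(\frac{\varepsilon T}4+\frac{\varepsilon U_0}{16\alpha}\Big)+O\Big(\frac{MH^4\alpha\Lambda}{\varepsilon^2}\Big).$$

The first term on the right is nonnegative and has expectation at most $\varepsilon T/3$. The failure event contributes at most $H$. ∎

### 4.3 Handicapping the Candidates

When $\alpha$ is large, decline does not disqualify a candidate. It does prove that the candidate's guaranteed value was well below its bids. The agent can then discount the candidate's future bids without falling behind it.

The **handicap agent** uses episodes. Let $V_\phi(h):=\max_aQ(\phi,\phi(h),a)$. Each candidate has a handicap $c_\phi$, initially $\varepsilon/4$. A *stage* of $\phi$ consists of the episodes in which it is followed with one value of $c_\phi$. Put $F:=80H\sqrt{SAT\Lambda}$.

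1. At the start $h$ of an episode, select the $\phi$ that maximizes $V_\phi(h)-c_\phi$.
2. Act greedily with respect to the prices of $\phi$ throughout the episode. If $c_\phi\le H$, apply the window rule to windows inside the current stage, with $y_t=r_t+\zeta_tV_\phi(h_{t+1})$ and $\lambda=c_\phi/(12H^2)$.
3. Record the *shortfall* $u-\rho-c_\phi n/H$, where $u$ is the first price of the episode, $\rho$ its reward and $n$ its length. If $c_\phi\le H$ and the total shortfall of the stage exceeds $F$, double $c_\phi$.

**Theorem 4.5 (Handicap bound).** The handicap agent has $\operatorname{Reg}_T(\phi)\le\varepsilon$ for every $\phi\in\Phi$ once $T\ge\widetilde O(N^2SAH^4/\varepsilon^2)$.

*Proof.* Fix $\phi$. Let $V_t$ and $c_t$ be its value function and handicap at step $t$, and put

$$D_\phi:=\sum_t(V_t-v_\phi)(h_t).$$

By Lemma 4.2 and induction, $V_t\ge v_\phi$ for all $t$ with probability at least $1-1/T$. On that event, the decline of each stage of $\phi$ is at most $D_\phi$.

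*A large handicap requires a large decline.* Consider a stage with handicap $c$ and $n$ steps that ends in a doubling before step $T$. It consists of complete episodes. The prices of $\phi$ drop by at most $SAH$ in total, so the shortfall of the stage is at most $\sum\delta_t+SAH-cn/H$.

Apply Lemma 4.1 to each episode with terminal value zero, and then Lemma 4.3 to the stage. Since $12\lambda Hn=cn/H$, we get

$$F<\frac{4D_\phi}m+\frac{97\,SAH^2m\Lambda}{c}.$$

Take $m=32cT/F$, which is at least $1$ for the stated $T$. The second term is then at most $F/2$, so $D_\phi>4cT$. On the optimism event we conclude that

$$2Tc_T-D_\phi\le\varepsilon T/2.\tag{6}$$

*Regret.* Let $u^k$ and $c^k$ be the first price and the handicap of the candidate selected in episode $k$. Let $t_k$ be the time at which it starts. The selection rule gives

$$\sum_k\big(v_\phi(h^k)-\rho^k\big)\le\sum_k(u^k-c^k-\rho^k)+\sum_k\big(c_{t_k}-(V_{t_k}-v_\phi)(h^k)\big).$$

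In the first sum on the right, episodes with $c^k>H$ contribute nothing positive. The other terms are bounded in expectation by their shortfalls, because episodes have expected length at most $H$. Each candidate has at most $J:=3+\log_2(H/\varepsilon)$ such stages, each with total shortfall at most $F+H$. So the first sum has expectation at most $NJ(F+H)$.

In the second sum, for $t_k\ge2$, replace $c_{t_k}$ by $2c_{t_k-1}$ and $V_{t_k}$ by $V_{t_k-1}$. This loses at most $SAH$ in total. The resulting summand at time $t$ is independent of $\zeta_{t-1}$, and $V_{t-1}\ge V_t$. So the second sum has expectation at most

$$\frac1H\,\mathbb E[2Tc_T-D_\phi]+O(SAH).$$

We always have $2Tc_T-D_\phi\le5HT$. Equations (2) and (6) now give

$$T\operatorname{Reg}_T(\phi)\le HNJ(F+H)+\varepsilon T/2+O(SAH^2),$$

which proves the claim. ∎

### 4.4 A Market of Certificates

Lowering prices one at a time costs an extra factor of $H$. Our last agent avoids it by keeping weights on entire value functions.

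Let $\mathcal F$ contain each function on $\mathcal X$ that vanishes outside $\{(\phi,s,\pi(s))\}_s$, for some $\phi$ and $\pi$, and whose values are multiples of $1/T$ in $[0,H]$. Then

$$\ln|\mathcal F|\le\ln N+S\ln\big(A(HT+1)\big).$$

For each $\phi$, the class contains a certificate $f^*$ with $f^*[h]\ge v_\phi(h)-2H/T$. To construct it, subtract $H/T$ from $q_\phi$, round down to the grid, and take the positive part. The certificate inequality survives because $\gamma(H+1)\le H$.

**Lemma 4.6 (Balanced prices).** Let $w$ be a distribution on $\mathcal F$ and let $\theta\in(0,1]$. There are prices $Q:\mathcal X\to[0,H]$ and shares $\mu(f,x)\ge0$ such that:

1. $\sum_x\mu(f,x)\le w(f)$ and $\sum_f\mu(f,x)=\theta/M$.
2. $w\{f:f\le Q\}\ge1-\theta$.
3. If $f$ is a certificate and $\mu(f,x)>0$, then $Q(x)\le\mathbb E[r+\gamma Q[h']\mid h,a]$ whenever $x=(\phi,s,a)$ applies at $h$.

*Proof.* Maximize $\sum\mu(f,x)f(x)$ subject to row sums at most $w(f)$ and column sums at most $\theta/M$. Since $f\ge0$ and $\theta\le1$, some optimum fills every column.

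Let $p(f),Q(x)\ge0$ be optimal dual variables. Then $f(x)\le p(f)+Q(x)$, with equality if $\mu(f,x)>0$. Every column has a positive share, so $Q\le H$. Rows with $p(f)>0$ are full, so their total weight is at most $\theta$. This proves the second claim.

For the third, use $Q[h']\ge f[h']-p(f)$ to get

$$\mathbb E[r+\gamma Q[h']]\ge f(x)-\gamma p(f)\ge f(x)-p(f)=Q(x).\qquad∎$$

Put $\theta_0:=\sqrt{MH\ln|\mathcal F|/T}$, which is at most $1$ for the values of $T$ considered below. Put $\eta:=\theta_0/(80MH)$ and $\psi(X):=4/(3+e^X)$. The **market agent** starts with uniform weights $w$ and runs each episode as follows.

1. At the first history $h$, replace $w(f)$ by $w(f)e^{\eta f[h]}/Y$, where $Y$ normalizes.
2. Let $\theta$ be the larger of $\theta_0$ and a uniform draw from $[0,1]$. Take $Q,\mu$ from Lemma 4.6 and put $\beta:=\theta_0/(20H\theta)$.
3. Act greedily with respect to $Q$. With $u_t=Q[h_t]$, $\delta_t=u_t-r_t-\zeta_tQ[h_{t+1}]$ and $\beta_t=\beta(1+8\beta u_t)$, accumulate over the episode
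$$X_x:=\sum_{t:x_t=x}(\beta_t\delta_t-\beta_t^2\delta_t^2).$$
If some $X_x\ge1$, end the episode with an *alarm*.
4. Replace $w(f)$ by $w(f)J_f/Z$, where $Z$ normalizes and
$$J_f:=1+\sum_x\frac{\mu(f,x)}{w(f)}\big(\psi(X_x)-1\big).$$

**Theorem 4.7 (Market bound).** For every $\phi\in\Phi$, the market agent has

$$\operatorname{Reg}_T(\phi)=O\Big(\sqrt{MH^3\ln|\mathcal F|/T}\ \ln T\Big).$$

This is at most $\varepsilon$ once $T\ge\widetilde O(NS^2AH^3/\varepsilon^2)$.

*Proof.* We follow the weight of $f^*$ through one episode. Let the episode have length $n$, first price $u_1$ and reward $\rho$. Expectations are conditional on its past.

*The tilt.* Let $\bar v$ be the mean of $f[h]$ under the tilted weights. Nonnegativity of relative entropy gives $\ln Y\le\eta\bar v$. By Lemma 4.6(2), $u_1$ is at least the $(1-\theta)$-quantile of $f[h]$. Integrating the quantile function gives $\mathbb Eu_1\ge\bar v-\theta_0H$.

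*The multiplier.* We have $\beta_t\le2\beta$ and $|\beta_t\delta_t|\le\frac15$. If $\mu(f^*,x)>0$, Lemma 4.6(3) makes $e^{X_x}$ a supermartingale, so $\mathbb E[1/\psi(X_x)\mid\theta]\le1$. The multiplier $J_{f^*}$ is a convex combination of $1$ and these $\psi(X_x)$. Convexity gives $\mathbb E[1/J_{f^*}]\le1$, and hence $\mathbb E\ln J_{f^*}\ge0$.

*The normalizer.* The function $\psi(X)+X/4$ increases for $X\le0$ and decreases on $[0,\ln9]$. It equals $1$ at $0$ and is below $19/20$ at $1$. All $X_x$ are at most $6/5$, and $\theta/(4M)=\eta/\beta$. Therefore

$$\ln Z\le Z-1\le-\frac\eta\beta\Big(\sum_xX_x+\tfrac15\mathbf 1[\text{alarm}]\Big).$$

Let $u_{n+1}$ denote $\zeta_tQ[h_{t+1}]$ at the last step of the episode. Lemma 4.1 gives

$$\sum_xX_x\ge\beta\sum\delta_t+8\beta^2\sum u_t\delta_t-4\beta^2\sum\delta_t^2\ge\beta\big(u_1-\rho-\tfrac65u_{n+1}-12\beta Hn\big).$$

Moreover, $1/(5\beta)\ge4H$, $\mathbb E[n\mid\theta]\le H$ and $\mathbb E[1/\theta]=\ln(e/\theta_0)$.

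*Summation.* Put $\kappa:=2\theta_0H\ln(e/\theta_0)\le2H$. By the three estimates, the expected increase of $\ln w(f^*)$ in the episode is at least

$$\eta\,\mathbb E\big[f^*[h]-\rho-\kappa-\tfrac65u_{n+1}+4H\,\mathbf 1[\text{alarm}]\big].$$

The total increase is at most $\ln|\mathcal F|$. The value $u_{n+1}$ vanishes except at an alarm or at time $T$. The term $4H$ pays for both $\frac65u_{n+1}$ and $\kappa$ in each episode with an alarm. The expected number of other episodes is at most $1+T/H$. Hence

$$\mathbb E\sum_k\big(f^*[h^k]-\rho^k\big)\le\frac{80MH\ln|\mathcal F|}{\theta_0}+2\theta_0T\ln\frac e{\theta_0}+4H.$$

Now apply (2) and $f^*[h]\ge v_\phi(h)-2H/T$. ∎

## 5 A Matching Lower Bound

The hard environment has $N$ rooms. Each hides one slightly better action, which moves before the agent can identify it. A candidate abstraction follows the moves in its own room by replacing only logarithmically many states each time. It can therefore remain accurate through many independent searches.

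**Theorem 5.1 (Lower bound).** There is an absolute constant $C$ with the following property. Let $A\ge2$, $\varepsilon\le\alpha\le H$ and $\min\{S,H,H/\varepsilon\}\ge C\ln^2(2NS)$. There are a class $\Phi$ and a time

$$T\ge\frac{NSAH^3}{C\varepsilon^2\ln^3(2NS)}\min\Big\{S,NH,\frac{\alpha H}\varepsilon\Big\}$$

such that every agent has $\operatorname{Reg}_T(\phi)>2\varepsilon$ for some environment and some $\alpha$-sufficient $\phi\in\Phi$.

*Proof.* At the cost of a constant factor, assume that $N$ is a power of two. Let $n$ be the largest power of two with $n\le S/4$. Put

$$\ell:=\log_2(Nn)+2,\quad g:=\frac{9\ell\varepsilon}H,\quad p:=\frac1H,\quad\bar p:=\frac{36\ell}H,\quad\Delta:=\frac{16g}{\gamma H},\quad\nu:=\frac{2^{30}g^2}{nAH},$$

$$K:=\Big\lfloor\min\Big\{\frac S{26\ell},\frac{\min\{\alpha,N\varepsilon\}}{288\,\ell g}\Big\}\Big\rfloor,\qquad T:=\Big\lfloor\frac{KN\ell}{16\nu}\Big\rfloor.$$

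For large $C$ we have $n\ge256$, $K\ge1$, $\bar p\le1$ and $g\le2^{-15}$. It follows that $\Delta\le p/2$, $\nu\le1/(512H)$ and $T\ge10\ell H$. The time $T$ has the claimed size.

**The environments.** One of the $N$ rooms is *current*, initially room $1$. Each room has a phase counter in $\{0,\dots,K\}$, initially $0$. The positions are as follows. In both trees, the parity of the action selects the child.

- The *hall* is a complete binary tree whose $N$ leaves are doors. The agent starts at its root. Door $j$ leads to the root of the room tree if room $j$ is current, and to corridor $j$ otherwise.
- In *corridor* $j$ the agent stays with probability $1-\bar p$. Otherwise room $j$ becomes current and the agent moves to the root of the hall.
- The *room tree* is a complete binary tree with $n$ leaves. An action at a leaf is a *pull*. It leads to $\star$ with probability $p$ and otherwise to the root of the hall. Independently, the current room's counter rises by one with probability $\nu$, unless it already equals $K$.
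- From $\star$ the agent moves to the root of the hall with probability $p$, and otherwise stays.

Each room has a *needle* in each phase $k<K$. This is an independent, uniformly chosen one of the $nA$ leaf–action pairs. One uniformly chosen room $i^*$ also has a needle in phase $K$. Pulling the current needle is a *hit*, and it raises the probability of $\star$ to $p+\Delta$. Each outcome of these random choices defines one environment.

The observation shows the position, the current room, all counters, and the needles of finished phases.

Let $k$ be the current room's counter and put

$$W(h):=-kg+\tfrac H{16}\mathbf 1[\text{position is }\star].$$

Let $\mathbb E_0$ refer to the dynamics without needles. The reward is

$$r:=\tfrac12+W(h)-\gamma\,\mathbb E_0[W(h')\mid h,a]-g\,\mathbf 1[\text{pull or corridor step}].$$

It does not depend on the needles. It lies in $[0,1]$, because $(1-\gamma)|W|\le\frac1{16}$ and $|W(h)-\mathbb E_0W(h')|\le\frac18$.

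A hit adds $\gamma\Delta H/16=g$ to $\gamma\,\mathbb EW(h')$. Define the loss $L_t$ to be $g$ at corridor steps and at pulls that miss, and $0$ otherwise. Telescoping gives, for every policy,

$$\mathbb E[G_t\mid h_t]=\tfrac H2+W(h_t)-\sum_{j\ge t}\gamma^{j-t}\mathbb E[L_j\mid h_t].\tag{7}$$

In particular $V^*\le H/2+W$.

**The candidates.** There is one abstraction $\phi_i$ for each room $i$.

Suppose first that room $i$ is current and the position is a node $u$ of the room tree. If $u$ has not been on the path to any finished needle of room $i$, the state is $u$. Otherwise the state is the depth of $u$ together with the last finished phase in which $u$ was on that path.

In all other cases the state records the counter $k$, whether room $i$ is current, and a type. The type is one of:

- a hall node, with its depth and whether it is on the path to door $i$;
- a corridor, with whether it is corridor $i$;
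- a room node, with its depth;
- the position $\star$.

Each $\phi_i$ is a fixed function of the last observation. It has at most $2n+K\ell+6(K+1)\ell\le S$ states.

**The candidate $\phi_i$ with $i=i^*$ is $\alpha$-sufficient.** For a room node in room $i$, let $k^+$ be the first phase from $k$ onwards in which the node is on the path to the needle. Put $k^+=K+1$ if there is none. In a fixed environment, the state determines both the node and $k^+$.

Let $\kappa:=g/\bar p=\varepsilon/4\ge g$, and define a penalty $e(h)$ by the following table.

| Situation | $e(h)$ |
|---|---|
| Room $i$ current, at a room node | $(k^+-k)g$ |
| Room $i$ current, at $\star$ or on the path to door $i$ | $0$ |
| Another room current, at $\star$, on the path to door $i$, or in corridor $i$ | $\kappa$ |
| All other situations | $2\kappa$ |

Then $v:=H/2+W-e$ is a function of the state. Choose actions that head for door $i$ along its path. Inside room $i$, choose actions that head for the needle of phase $k^+$ and pull it, if $k^+\le K$. Take a fixed action everywhere else. We check that

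$$e(h)\ge L+\mathbb E\,e(h').$$

- At an inner node of room $i$, the chosen child has the same $k^+$.
- At a leaf of room $i$, the next penalty is $0$. The pull is a hit if $k^+=k$, and otherwise $e(h)\ge g$.
- In corridor $i$, we have $g+(1-\bar p)\kappa=\kappa$.
- In any other corridor, we have $g+2(1-\bar p)\kappa+\bar p\kappa=2\kappa$.
- At a leaf of another room, we have $g+\kappa\le2\kappa$.
- At all remaining positions there is no loss and the penalty does not increase.

Since $e\ge0$, Proposition 3.2(1) gives $v_{\phi_i}\ge H/2+W-e$. Also $e\le\max\{2\kappa,(K+1)g\}\le\alpha$. So $\phi_i$ is $\alpha$-sufficient.

**The agent rarely hits.** From now on, expectations include the random choice of environment.

Fix a room and a phase $k<K$. The number of pulls needed to finish the phase is geometric with mean $1/\nu$. Draw it in advance, and condition on its value $m$ and on all other hidden choices. Stop the process at time $T$ or just before this needle is revealed.

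Let $n_b\le m$ count the pulls of the pair $b$ in this phase. Compare the law with needle $b$ to the law with no needle in this phase, whose expectation we write as $\mathbb E'$. The relative entropy of the latter law from the former is $\mathbb E'[n_b]\cdot\mathrm{kl}$, where

$$\mathrm{kl}\le\frac{\Delta^2}{(p+\Delta)(1-p-\Delta)}\le\frac{2^{11}g^2}H.$$

Apply Pinsker's inequality, average over $b$, and use $\sum_bn_b\le m$. The expected number of hits in the phase is at most

$$\frac m{nA}+m\sqrt{\frac{m\,\mathrm{kl}}{2nA}}.$$

Since $\mathbb Em^{3/2}\le2\nu^{-3/2}$, this averages to at most $1/(256\nu)$. All phases below $K$ therefore contribute at most $(T+1)/(16\ell)$ expected hits.

Until room $i^*$ reaches phase $K$, the process agrees with one in which no room has a needle in phase $K$. That process is independent of $i^*$. It makes at most $T/\ell$ pulls, so the expected number of rooms that reach phase $K$ is at most $\nu T/(\ell K)\le N/16$. Thus room $i^*$ reaches phase $K$ with probability at most $1/16$. In total, the expected number of hits is at most

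$$\frac{2T+1}{16\ell}\le\frac T{7\ell}.$$

The same comparison shows that, at any given time, room $i^*$ is current and below phase $K$ with probability at most $1/N$. In every other situation $e\le2\kappa$. Hence

$$\mathbb E\,e(h_t)\le2\kappa+(K+1)g/N<\varepsilon.\tag{8}$$

**The regret.** Let $P$ count the pulls and corridor steps up to time $T$. At most $\ell(P+1)$ steps are spent outside $\star$. The expected number spent at $\star$ is at most $2\,\mathbb EP$. So

$$\mathbb EP\ge\frac{T-\ell}{\ell+2}\ge\frac{3T}{5\ell}.$$

Consequently,

$$\frac1T\sum_t\sum_{j\ge t}\gamma^{j-t}\mathbb EL_j\ge\frac HT\Big(\sum_t\mathbb EL_t-Hg\Big)\overset{(a)}\ge\frac{Hg}\ell\Big(\frac35-\frac17-\frac1{10}\Big)\ge3\varepsilon,$$

where $(a)$ uses the bound on hits and $T\ge10\ell H$. By (7) and (8), the regret against $\phi_{i^*}$ exceeds $2\varepsilon$ on average over the environments. It therefore does so in one of them. ∎

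## 6 Extreme State Aggregation

We now combine the bounds.

**Theorem 6.1 (Sample complexity of learning abstractions).** For all $0<\varepsilon\le\alpha\le H$,

$$T^*=\widetilde O\left(\frac{NSAH^3}{\varepsilon^2}\min\Big\{S,\ NH,\ \frac{\alpha H}\varepsilon\Big\}\right).$$

This is tight up to logarithmic factors whenever $A\ge2$ and $\min\{S,H,H/\varepsilon\}\ge C\ln^2(2NS)$.

*Proof.* Choose the best of the agents in Theorems 4.4, 4.5 and 4.7. The lower bound is Theorem 5.1. ∎

To apply the theorem to ESA, we check that its abstractions are sufficient.

**Lemma 6.2 (ESA maps are sufficient).** Suppose every state $s$ has an action $a$ with

$$\inf_{\phi(h)=s}Q^*(h,a)\ge\sup_{\phi(h)=s}V^*(h)-\eta.$$

Then $\phi$ is $H\eta$-sufficient.

*Proof.* Put $v(s):=\sup_{\phi(h)=s}V^*(h)-H\eta$. For the stated action,

$$\mathbb E[r+\gamma v(\phi(h'))]\ge Q^*(h,a)-\gamma H\eta\ge v(s),$$

because $1+\gamma H=H$. Apply Proposition 3.2(1). ∎

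The condition holds for the $\eta$-Q-uniform abstractions of [2, 3], in which $Q^*(\cdot,a)$ varies by at most $\eta$ within a state. It also holds if $V^*$ varies by at most $\eta$ within a state and the histories of a state share an optimal action. These coarser maps can fail for planning with an arbitrary surrogate MDP, by Leike's counterexample [2, Theorem 10]. They are nevertheless enough for learning.

**Corollary 6.3 (Learnable ESA).** Let $0<\varepsilon\le H$, $\gamma>0$, $A\ge2$ and $d:=\lceil\log_2A\rceil$.

1. Every environment has an $\varepsilon$-sufficient abstraction with at most $A(1+H^2/\varepsilon)$ states. If it is among $N$ candidates of that size, the audit agent has mean suboptimality at most $2\varepsilon$ after $\widetilde O(NA^2H^6/\varepsilon^3)$ steps.
2. The binarized environment of [3] has an $\varepsilon$-sufficient abstraction with at most $2(1+dH^2/\varepsilon)$ states. If it is among $N$ candidates of that size, the mean suboptimality in the original environment is at most $3\varepsilon/\gamma^2$ after $\widetilde O(Nd^4H^6/\varepsilon^3)$ original steps.

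*Proof.* For the first claim, take $\phi(h)=(\lfloor HV^*(h)/\varepsilon\rfloor,\pi^*(h))$. Apply Lemma 6.2 and then Theorem 4.4 with $\alpha=\varepsilon$.

The binarized environment chooses each action in $d$ binary steps and pays its reward at the last of them. Its discount factor is $\gamma^{1/d}$, so its horizon is at most $dH$. Its values are still at most $H$. The same construction gives mean suboptimality $2\varepsilon$ after $\widetilde O(Nd^5H^6/\varepsilon^3)$ binary steps.

The expected suboptimality at one binary step is at least $\gamma^{1/d}$ times that at the next. So each of the $d$ steps preceding a completed action has at least $\gamma$ times the suboptimality at its completion. At completed actions, the original values and returns are the binarized ones multiplied by $\gamma^{(1-d)/d}\le1/\gamma$. Over $T$ original steps, the mean suboptimality is therefore at most $2\varepsilon/\gamma^2+H/T$. ∎

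**Corollary 6.4 (Countable classes).** For any countable list of finite abstractions, there is one agent with $\limsup_T\operatorname{Reg}_T(\phi)\le0$ for every listed $\phi$ and every environment. Its mean suboptimality tends to zero whenever the list contains an $\alpha$-sufficient abstraction for every $\alpha>0$.

*Proof.* Run blocks of length $k^5$. In block $k$, for all large $k$, restart the market agent with those of the first $k$ abstractions that have at most $k$ states. Theorem 4.7 holds from any initial history. For fixed $A$ and $H$, it bounds the regret per step in block $k$ by $1/k$ times a power of $\ln k$. The last, unfinished block is a vanishing fraction of the total time. ∎

## 7 Conclusion & Outlook

We have determined, up to logarithmic factors, the experience needed to match the guaranteed value of the best of $N$ abstractions in an arbitrary environment. The existence theorems of ESA thereby become learning guarantees. The lower bound shows that a sufficient abstraction is not, in general, as easy to learn with as an MDP of the same size.

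Three questions remain. First, our lower bound uses abstractions that are sufficient but not exactly Q-uniform. The upper bounds cover exactly Q-uniform maps, but we do not know whether such maps admit the Markovian rate $SAH^3/\varepsilon^2$.

Second, the audit and handicap agents need only polynomially many arithmetic operations and one-dimensional root searches. The market agent keeps exponentially many weights in $S$. An efficient agent with the same bound would complete the regime of few states.

Third, the agent must be given its candidates, and in the worst case the cost is at least linear in their number. It would be valuable to identify structured classes of abstractions for which it is logarithmic.
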